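\documentclass[a4paper,12pt]{amsart}
\usepackage[textwidth=430pt]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\ceil}[1]{\left\lceil #1 \right\rceil}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title[Deterministic on-line vector packing]{Deterministic On-line Vector Packing Has Asymptotic Competitive Ratio $d/2+O(1)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study deterministic on-line coloring of intervals with $d$-dimensional weights and a cardinality constraint $k$.
When all intervals coincide and $k=\infty$, this is on-line vector bin packing.
Its best known asymptotic competitive ratio has been $d+0.7$, achieved by First-Fit, since 1976.

We prove that the optimal asymptotic ratio for this problem is between $\frac{d+1}{2}$ and $\frac{d}{2}+26$.
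With a cardinality constraint it is $\frac12\min\set{k,d}+O(1)$, and it is exactly $\frac{k+1}{2}$ when $k\le d$.
For unit intervals in arbitrary positions and $d\ge 2k-1$, we prove that the optimal asymptotic ratio is between $k$ and $k+1$.
\end{abstract}

\maketitle

\section{Introduction}

Fix $d\in\mathbb{N}_+$ and $k\in\mathbb{N}_+\cup\set{\infty}$.
A collection of vectors from $[0,1]^d$ is \emph{feasible} if it has at most $k$ members and their sum is at most $1$ in every coordinate.
Suppose that every interval in a family carries such a vector, called its \emph{weight}.
A coloring of the family is \emph{valid} if, for every color and every point, the intervals of that color through that point have a feasible collection of weights.
The family is \emph{$m$-colorable} if it has a valid coloring with at most $m$ colors.

The \emph{on-line $(k,d)$ interval coloring game} has two players.
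Presenter reveals weighted closed intervals one by one.
Algorithm colors each of them at once and for good, keeping the coloring valid, and tries to use few colors.
In the \emph{unit} game all intervals have length $1$.
In the \emph{$(k,d)$ packing game} all of them are equal to $[0,1]$, so only the weights matter and every color class has to be feasible.
The $(\infty,d)$ packing game is known as \emph{on-line vector bin packing}.

All strategies in this paper are deterministic.
The \emph{asymptotic competitive ratio} of a game is the infimum of the numbers $r$ for which Algorithm has a strategy that uses at most $rm+b$ colors on every $m$-colorable input, with $b$ independent of the input.
The \emph{absolute competitive ratio} is defined in the same way with $b=0$.
We denote the asymptotic ratio of the packing game by $P(k,d)$, and that of the unit game by $U(k,d)$.
Logarithms are binary, $[d]=\set{1,\ldots,d}$, and vectors are compared coordinatewise.

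\subsection{Previous work}

Garey, Graham, Johnson and Yao~\cite{GGJY} showed that First-Fit has asymptotic ratio $d+0.7$ for vector bin packing.
We know of no better published upper bound for general $d$; see the discussion in~\cite{BEL}.

Azar, Cohen, Kamara and Shepherd~\cite{ACKS} encoded graphs on $d$ vertices by $d$-dimensional vectors.
The graph coloring strategy of Halld\'orsson and Szegedy~\cite{HS} then bounds the absolute ratio from below by $\Omega(d/\log^2 d)$.
Nearly linear lower bounds on the asymptotic ratio were given by Bansal and Cohen~\cite{BC} and by Balogh, Epstein and Levin~\cite{BEL}, who proved $P(\infty,d)=\Omega(d/\log^2 d)$.
Recently, Kawarabayashi, Yoneda and Yoneda~\cite{KYY} showed how to force color classes of size at most two on an $O(\log n)$-colorable graph with $n$ vertices.
Through the same encoding, this raises the lower bound on the absolute ratio to $\Omega(d/\log d)$.

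The $(k,d)$ interval coloring problem is due to Epstein and Levy~\cite{EL2}.
Gutowski and Mikos~\cite{GM}, whose paper is our starting point, combined the graph encoding with strategies for interval graphs.
They obtained lower bounds of order $d/\bigl((\frac dk+\log d)\log d\bigr)$ for both general and unit intervals.

\subsection{Our results}

We determine the asymptotic ratio of the packing game up to an additive constant.
Theorems~\ref{thm:upper} and~\ref{thm:lower} give
\[
  \frac{d+1}{2}\le P(\infty,d)\le\frac d2+26 .
\]
Thus First-Fit is not optimal for $d\ge51$, and its ratio exceeds the optimal one by a factor that tends to $2$.
The same theorems show that the absolute ratio is $\frac d2+O(\log d)$.
For every $k$ we get $P(k,d)=\frac12\min\set{k,d}+O(1)$, and for $k\le d$ both ratios are exactly $\frac{k+1}{2}$ (Theorem~\ref{thm:packing}).

Unit intervals can be about twice as hard.
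Theorem~\ref{thm:unit} shows that $k\le U(k,d)\le k+1$ whenever $d\ge 2k-1$.
For the remaining parameters our bounds on $U(k,d)$ are both of order $\min\set{k,d}$, but they differ by a factor of about $2$.
For general intervals we only obtain the lower bounds implied by these special cases.
We make no claim that our lower bounds hold for randomized algorithms.

Several of our tools come from earlier work.
Conflicts are expressed by one coordinate close to $1$, as in~\cite{ACKS}, on many scales, as in~\cite{GM}.
Presenter runs a binary search driven by the answers of Algorithm.
This is the separation technique used for endpoints in~\cite{EL1,GM} and for weights in~\cite{BEL}; the last paper, like ours, separates the vectors that receive a new color from the others.
The main new step in the lower bound is a recursion that puts vectors of both kinds into common off-line color classes, so that almost no coordinate is wasted.
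In the upper bound, Lemma~\ref{lem:pair} is a known observation, and the rule in Lemma~\ref{lem:light} is related to greedy load balancing in the Euclidean norm~\cite{AAG}.

\section{Strategy for Algorithm}\label{sec:upper}

\begin{theorem}\label{thm:upper}
For every $d\in\mathbb{N}_+$, there is a strategy for Algorithm in the $(\infty,d)$ packing game that uses at most $\left(\frac d2+26\right)m+6\log d$ colors on every $m$-colorable input.
The strategy runs in polynomial time and does not need to know $m$.
\end{theorem}

Throughout this section the input is $m$-colorable, where $m\in\mathbb{N}_+$.
The \emph{volume} of a vector $x$ is $\|x\|_1$.
The input sums to at most $m$ in each coordinate, so its total volume is at most $dm$.
We aim to spend half a color per unit of volume, plus $O(m)$ colors.
We use three auxiliary strategies, each of which receives a part of the input and has its own palette.

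Strategy $Pair$ gives the incoming vector a color that has been used exactly once, if this is possible, and a new color otherwise.

\begin{lemma}[see, e.g., {\cite[Proposition~1.4]{KYY}}]\label{lem:pair}
On $n$ vectors, $Pair$ uses at most $\frac{n+m}{2}$ colors.
This holds also with a cardinality constraint.
\end{lemma}

\begin{proof}
No two of the vectors that end up alone in their colors form a feasible pair.
So there are at most $m$ of them, and every other color is used twice.
\end{proof}

Strategy $Light$ has a parameter $\tau>0$ and keeps a set of \emph{active} colors, initially empty.
Let $\ell_\gamma$ be the sum of the vectors that currently have color $\gamma$.
When $x$ arrives, the strategy chooses any active color $\gamma$ with
\begin{equation}\label{eq:test}
  \ip{x}{\ell_\gamma}\le\tau\|x\|_1
\end{equation}
and proceeds as follows.
\begin{enumerate}
\item[(L1)] If there is no such color, then $x$ gets a new color, which becomes active.
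\item[(L2)] If $\|\ell_\gamma+x\|_\infty\le 1$, then $x$ gets color $\gamma$.
\item[(L3)] Otherwise $x$ gets a new color, which replaces $\gamma$ in the active set.
\end{enumerate}

\begin{lemma}\label{lem:light}
Let $0<\delta<1$.
On vectors of total volume $V$ whose coordinates are all at most $1-\delta$, $Light$ uses at most $\ceil{m/\tau}+2\tau V/\delta$ colors.
\end{lemma}

\begin{proof}
Rule (L1) increases the number of active colors by one, and the other rules preserve it.
If (L1) is applied when $N\ge1$ colors are active, then
\[
  N\tau\|x\|_1<\sum_{\gamma\text{ active}}\ip{x}{\ell_\gamma}\le m\|x\|_1,
\]
so $N<m/\tau$.
Hence (L1) is applied at most $\ceil{m/\tau}$ times.

Consider an application of (L3).
Let $S$ consist of $x$ and the vectors of color $\gamma$, and let $S'$ be $S$ without its earliest member.
In some coordinate $j$ the vectors of $S$ sum to a number $\sigma>1$.
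Adding up \eqref{eq:test} over the members of $S'$, each at the time of its arrival, we obtain
\[
  \tau\sum_{y\in S'}\|y\|_1
  \ \ge \sum_{\substack{\set{y,z}\subseteq S\\ y\ne z}}\ip{y}{z}
  \ \ge\ \frac12\sum_{y\in S}y_j(\sigma-y_j)
  \ >\ \frac{\delta}{2}.
\]
Here vectors from different rounds count as different, and the last step uses $\sigma-y_j>\delta$.
The members of $S'$ are exactly the vectors for which $\gamma$ was chosen.
So the sets $S'$ of different applications of (L3) are disjoint, and there are at most $2\tau V/\delta$ applications.
\end{proof}

Strategy $Pair$ is good enough for vectors of volume at least $1$, and $Light$ is good enough for vectors with no coordinate near $1$.
The third strategy deals with the vectors in between.
For an integer $s\ge2$, a vector $x$ has \emph{scale} $s$ and \emph{type} $j$ if
\[
  \|x\|_1<1 \qquad\text{and}\qquad 2^{-s-1}\le 1-x_j<2^{-s}.
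\]
The scale and the type are unique when they exist.
Such a vector \emph{touches} coordinate $i$ if $x_i>2^{-s-2}$.
Its coordinates other than $j$ sum to less than $2^{-s}$, so it touches $j$ and at most three other coordinates.
Two vectors of scale $s$ \emph{clash} if one of them touches the type of the other.

Any three vectors of scale $s$ with no clash are feasible.
Indeed, in a coordinate that is the type of one of them their sum is at most $1-2^{-s-1}+2\cdot2^{-s-2}=1$.
In any other coordinate it is less than $3\cdot 2^{-s}<1$.
The same bounds apply to two vectors.

Strategy $Triple_s$ receives vectors of scale $s$.
It gives $x$ a color that has at most two vectors, none of which clashes with $x$.
If there is no such color among those in use, it takes a new one.

\begin{lemma}\label{lem:triple}
On $n$ vectors of scale $s$, with at most $\mu\ge 1$ of each type, $Triple_s$ uses at most $\frac n3+6\mu$ colors.
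\end{lemma}

\begin{proof}
Suppose that $N$ colors end up with one or two vectors, and that they hold $p\ge N$ vectors in total.
Any two of these colors contain a clashing pair, since otherwise the later one would not have been started.
Each vector touches the types of at most $4\mu-1$ other vectors.
Hence $\binom N2\le p(4\mu-1)$, which together with $N\le p$ gives $N^2\le 8p\mu$.
The number of colors is therefore
\[
  \frac{n-p}{3}+N\le\frac n3+N-\frac{N^2}{24\mu}\le\frac n3+6\mu. \qedhere
\]
\end{proof}

If we sent all vectors of scale $s$ to $Triple_s$, the lemma would charge $6m$ extra colors to every scale.
However, their volume falls short of $1$ by less than $2^{-s}$.
It is enough to put an $O(2^{-s})$ fraction of them into triples, and then the extra costs form a geometric series.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $q=\ceil{\log d}$ and $\rho_s=3\cdot2^{-s}$.
Algorithm distributes the vectors as follows.
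\begin{enumerate}
\item A vector with $\|x\|_\infty\le\frac34$ goes to $Light$ with $\tau=\frac1{16}$.
\item For $2\le s\le q$ and $j\in[d]$, the $i$-th vector of scale $s$ and type $j$ goes to $Triple_s$ if $\ceil{\rho_s i}>\ceil{\rho_s(i-1)}$, and to $Pair$ otherwise.
\item Every other vector is called \emph{heavy} and goes to $Pair$.
\end{enumerate}
There is just one copy of $Pair$.

Let $V_L$ be the volume sent to $Light$.
By Lemma~\ref{lem:light} with $\delta=\frac14$, that strategy uses at most $\frac12V_L+16m$ colors.

For each $j$, at most $m$ vectors exceed $\frac34$ in coordinate $j$.
So the number $h$ of heavy vectors is at most $dm$.
A heavy vector satisfies $\|x\|_1\ge1$ or $\|x\|_\infty>1-2^{-q-1}$, so its volume is at least $1-\frac1{2d}$.
If $V_H$ is the volume of all heavy vectors, then $h\le V_H+\frac m2$.

Let $2\le s\le q$.
Suppose that there are $n_s$ vectors of scale $s$, that their volume is $V_s$, and that $n'_s$ of them go to $Triple_s$.
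As $\rho_s<1$, exactly $\ceil{\rho_s i}$ of the first $i$ vectors of any one type go there.
Thus $n'_s\ge\rho_sn_s$, and Lemma~\ref{lem:triple} applies with $\mu=\ceil{\rho_s m}$.
Moreover,
\[
  \frac{n_s-n_s'}{2}+\frac{n'_s}{3}=\frac{n_s}{2}-\frac{n_s'}{6}\le\frac{(1-2^{-s})n_s}{2}\le\frac{V_s}{2}.
\]
By Lemmas~\ref{lem:pair} and~\ref{lem:triple}, the total number of colors is at most
\[
  \frac12\Bigl(V_L+V_H+\sum_{s=2}^qV_s\Bigr)+16m+\frac m4+\frac m2+6\sum_{s=2}^q(\rho_sm+1).
\]
The first term is at most $\frac{dm}2$.
Since $\sum_{s\ge2}\rho_s=\frac32$, the last term is at most $9m+6\log d$.
The bound follows.
\end{proof}

Note that Lemma~\ref{lem:light} with $\tau=\sqrt{\delta/(2d)}$ gives at most $\sqrt{8d/\delta}\cdot m+1$ colors when all coordinates are at most $1-\delta$.
For $\delta=\frac12$ this matches the lower bound $\Omega(\sqrt d)$ on the absolute ratio proved by Li, Pankratov and Zhu~\cite[Theorem~6 with $B=2$]{LPZ}.

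\section{Strategy for Presenter}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $d\in\mathbb{N}_+$, $k\in\mathbb{N}_+\cup\set{\infty}$ and $\eps>0$.
For every sufficiently large integer $M$, there is a strategy for Presenter in the $(k,d)$ packing game that produces a $(1+\eps)M$-colorable input on which Algorithm uses at least $\frac12(\min\set{k,d}+1)M$ colors.
\end{theorem}

If $k<d$, Presenter uses only $k$ coordinates and puts zeros in the others.
So we assume that $d\le k$.

We first describe the strategy in terms of the relative order of the weights.
An \emph{item} $x$ has a \emph{type} in $[d]$ and a vector of \emph{levels} $\lambda(x)\in(0,1)^d$.
An item $x$ of type $j$ \emph{rejects} an item $y$ if $\lambda_j(y)>\lambda_j(x)$.
One should think of $\lambda_j(x)$ as the room that $x$ leaves in coordinate $j$, and of its other levels as the room that it needs elsewhere.
A \emph{group} is a set of items of distinct types, none of which rejects another.
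It is a \emph{$Y$-group} if its set of types is exactly $Y$.

\begin{lemma}\label{lem:encode}
For every finite $\Lambda\subset(0,1)$, one can assign a weight in $[0,1]^d$ to every item with levels in $\Lambda$ so that every group is feasible, and $\set{x,y}$ is infeasible whenever $x$ rejects $y$.
\end{lemma}

\begin{proof}
Let $\varphi$ map the $i$-th largest element of $\Lambda$ to $(3d)^{-i}$.
An item $x$ of type $j$ gets the weight $w(x)$ with
\[
  w_j(x)=1-d\,\varphi(\lambda_j(x))\ge\tfrac23,\qquad
  w_i(x)=\varphi(\lambda_i(x))\quad\text{for } i\ne j.
\]
Suppose that $x$ rejects $y$.
If $y$ has type $j$, then $w_j(y)\ge\frac23$, and otherwise $w_j(y)\ge3d\,\varphi(\lambda_j(x))$.
In both cases $w_j(x)+w_j(y)>1$.

A group has at most $d\le k$ members.
If it has a member $x$ of type $j$, then each other member contributes at most $\varphi(\lambda_j(x))$ to coordinate $j$, and the sum there is at most $1$.
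If it has no member of type $j$, the sum there is at most $\frac13$.
\end{proof}

Until the proof of Theorem~\ref{thm:lower}, Presenter introduces items, and the only rule for Algorithm is that $x$ and $y$ get different colors when $x$ rejects $y$.
An item is an \emph{opener} if its color has not been used before, and a \emph{closer} otherwise.

For $a,b\in[0,1]^d$ with $a_i<b_i$ for all $i$, the \emph{box} $(a,b)$ is the product of the open intervals $(a_i,b_i)$.
An item lies in a box if its vector of levels does.
At a given moment, the box $(a,b)$ is \emph{safe} if $\lambda(x)\le a$ for every opener $x$ introduced so far.
An item in a safe box is rejected by all these openers, so it cannot get any color used up to that moment.

Our basic strategy, $Block(Y,a,b)$, is played for a nonempty set $Y\subseteq[d]$ in a box $(a,b)$ that is safe when the strategy starts.
Write $z(p)=a+p(b-a)$, and start with $l=\frac12$ and $r=1$.
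To \emph{offer} type $j$, Presenter sets $p=\frac12(l+r)$ and introduces an item of type $j$ with levels
\[
  \lambda_i=\begin{cases} z_i(1/2) & \text{for } i<j,\\ z_i(p) & \text{for } i\ge j.\end{cases}
\]
He then sets $l=p$ if the item is an opener, and $r=p$ if it is a closer.
Presenter goes through the types of $Y$ in increasing order and offers each of them until he gets an opener.
We call one run of this strategy a \emph{block}.
All its items lie in $(a,b)$.
Table~\ref{tab:block} gives an example.

\begin{table}[ht]
\caption{A block for $Y=\set{1,2,3}$ in the box $(0,1)^3$}
\label{tab:block}
\begin{tabular}{|c|c|c|c|c|}\hline
round & type & $32\lambda$ & color & role\\ \hline
1 & 1 & $(24,24,24)$ & 1 & opener\\
2 & 2 & $(16,28,28)$ & 1 & closer\\
3 & 2 & $(16,26,26)$ & 2 & opener\\
4 & 3 & $(16,16,27)$ & 3 & opener\\ \hline
\end{tabular}
\end{table}

\begin{lemma}\label{lem:block}
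Every block ends.
Let $a'=z(l)$ and $b'=z(r)$ for the final values of $l$ and $r$.
Then $(a',b')$ is a box contained in $(a,b)$, and the following hold.
\begin{enumerate}
\item[(a)] The first item is an opener, and the block has fewer closers than openers.
\item[(b)] The openers of the block form a group, and $(a',b')$ is safe after the block.
\item[(c)] A closer $f$ of type $j$ from the block has $\lambda_j(f)\ge b'_j$, and $\lambda_i(f)\le a'_i$ for $i<j$.
\end{enumerate}
\end{lemma}

\begin{proof}
We always have $\frac12\le l<r\le1$.
Let $p_x$ be the value of $p$ used for an item $x$.
All later values of $p$ are larger than $p_x$ if $x$ is an opener, and smaller if $x$ is a closer.

Let $f$ be a closer and let $y$ be a later item of the block, of type $j$.
The type of $f$ is at most $j$, so $\lambda_j(f)=z_j(p_f)>z_j(p_y)=\lambda_j(y)$, and $y$ rejects $f$.
Thus the closers of the block have distinct colors.
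By safety, these colors belong to openers of the same block.
So closers never outnumber openers.
Hence the block starts with an opener and is finite.
It also ends with an opener, which gives (a).

Let $x$ and $y$ be openers of the block, of types $i<j$.
Then
\[
  \lambda_i(y)=z_i(1/2)<z_i(p_x)=\lambda_i(x)
  \quad\text{and}\quad
  \lambda_j(x)=z_j(p_x)<z_j(p_y)=\lambda_j(y),
\]
so neither rejects the other.
At the end of the block, $p_x\le l$ for every opener $x$ and $p_f\ge r$ for every closer $f$.
This gives the rest of (b), and (c).
\end{proof}

Blocks prevent Algorithm from using any color more than twice.
It remains to arrange almost all closers into $[d]$-groups, although Algorithm has much control over their types.
Presenter will collect closers until he can form many $X$-groups for a single set $X$, and then supply the missing types recursively.
The next lemma finds $X$.

\begin{lemma}\label{lem:word}
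For every function $F\colon\set{0,1,\ldots}\to\mathbb{N}_+$ there is $L\in\mathbb{N}_+$ with the following property.
For every sequence $T_1,\ldots,T_L$ of nonempty subsets of $[d]$, there are $h\ge0$, a set $X$, and indices $h=i_0<i_1<\dots<i_{F(h)}\le L$ such that
\[
  \bigcup_{i_{t-1}<i\le i_t}T_i=X\qquad\text{for } t=1,\ldots,F(h).
\]
\end{lemma}

\begin{proof}
Call a finite sequence bad if it admits no such choice.
Prefixes of a bad sequence are bad.
If the lemma fails, K\"onig's lemma gives an infinite sequence whose finite prefixes are all bad.
Let $X$ be the set of elements that occur in infinitely many of its terms, and choose $h$ so that $T_i\subseteq X$ for all $i>h$.
Every element of $X$ keeps recurring, so we can choose $i_1,\ldots,i_{F(h)}$ one after another.
This is a contradiction.
\end{proof}

\begin{lemma}\label{lem:fill}
For every nonempty $Y\subseteq[d]$ and every $\eps>0$ there is $M_0$ such that, for every integer $M\ge M_0$ and every safe box $W$, Presenter has a strategy $Fill(Y,\eps,M,W)$ with the following properties.
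\begin{enumerate}
\item[(i)] It consists of blocks, each started in a safe box contained in $W$.
\item[(ii)] It introduces at most $(|Y|+\eps)M$ items, and they include $M$ disjoint $Y$-groups.
\item[(iii)] Its moves depend only on which of its items were openers.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $|Y|$.
If $|Y|=1$, every block is a single opener.
Presenter plays $M$ blocks, the first in $W$ and each of the others in the box $(a',b')$ left by the previous one.

Let $|Y|\ge2$.
Let $M_1\in\mathbb{N}_+$ be a threshold that works for $\eps/3$ and all nonempty proper subsets of $Y$.
Put $G(h)=\max\set{M_1,\ceil{3dh/\eps}}$, and take $L$ from Lemma~\ref{lem:word} for $F(h)=d\,G(h)$.

\medskip
\noindent\textbf{The state.}
Presenter keeps a set of \emph{waiting} closers, initially empty, and a \emph{current box} $(a,b)$.
The vector $a$ starts as the lower corner of $W$ and never decreases.
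The vector $b$ is determined by the waiting closers: $b_j$ is the minimum of the $j$-th coordinate of the upper corner of $W$ and of the numbers $\lambda_j(f)$ over all waiting closers $f$ of type $j$.
In particular, $b$ can only increase when a closer stops waiting.
We will maintain that $a_j<b_j$ for all $j$ and that the current box is safe.
It is always contained in $W$.

A block is \emph{pending} if at least one of its closers is waiting.
Presenter repeats the following steps until he has \emph{completed} at least $M$ groups.
He makes a step of the first kind if fewer than $L$ blocks are pending, and a step of the second kind otherwise.

\medskip
\noindent\textbf{Step of the first kind.}
Presenter plays $Block(Y,a,b)$.
Its openers form a $Y$-group, which is now completed.
Its closers start waiting, and $a$ is replaced by $a'$.
By Lemma~\ref{lem:block}(c), the new upper corner is at least $b'$.
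So the new current box is nonempty, and it is safe by Lemma~\ref{lem:block}(b).

This is the only way in which a closer starts waiting.
By Lemma~\ref{lem:block}(a), the types of waiting closers lie in $Y\setminus\set{\min Y}$.
Now let $f$ and $g$ be waiting closers, where $f$ has type $j$ and comes from an earlier block than $g$.
When the block of $g$ started, $f$ was waiting, so the current box had $b_j\le\lambda_j(f)$.
It also had $a_i\ge\lambda_i(f)$ for $i<j$, by Lemma~\ref{lem:block}(c) and because $a$ never decreases.
Since $g$ lies in that box,
\begin{equation}\label{eq:older}
  \lambda_j(g)<\lambda_j(f),\qquad\text{and}\qquad\lambda_i(f)<\lambda_i(g)\quad\text{for all } i<j.
\end{equation}
In particular, if the type of $g$ is smaller than $j$, then neither of $f$ and $g$ rejects the other.

\medskip
\noindent\textbf{Step of the second kind.}
Exactly $L$ blocks are pending.
List them from the newest to the oldest, and let $T_i$ be the set of types of the waiting closers in the $i$-th of them.
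Take $h$ and $X$ from Lemma~\ref{lem:word}, and put $M'=G(h)$ and $Z=Y\setminus X$.
The set $X$ is nonempty and misses $\min Y$, so $Z$ is a nonempty proper subset of $Y$.

First, Presenter \emph{discards} the waiting closers of the first $h$ blocks on the list.
They stop waiting and will belong to no group.
There are at most $dh\le\eps M'/3$ of them.

The list now begins with $dM'$ consecutive segments, and in each segment the waiting closers have exactly the types in $X$.
Split these segments into $M'$ batches of $d$ consecutive segments.
In each batch, for $t=1,\ldots,|X|$, select from the $t$-th segment a waiting closer whose type is the $t$-th smallest element of $X$.
Within a batch, smaller types come from later blocks.
By \eqref{eq:older}, the selected closers form $M'$ disjoint $X$-groups.
For the moment they keep waiting.

Next, for every $i\in Z$, Presenter replaces $a_i$ by the maximum of $a_i$ and the numbers $\lambda_i(g)$ over all selected closers $g$.
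We claim that still $a_i<b_i$.
A waiting closer $f$ of type $i\in Z$ belongs to none of the segments, and all newer waiting closers outside the segments have been discarded.
So $f$ comes from an earlier block than every selected $g$, and $\lambda_i(g)<\lambda_i(f)$ by \eqref{eq:older}.
Also, every selected $g$ lies in $W$.
This proves the claim.
Raising $a$ preserves safety.

Presenter now plays $Fill(Z,\eps/3,M',(a,b))$, which keeps its own state, and obtains $M'$ disjoint $Z$-groups.
Let $g$ be a selected closer of type $j\in X$, and let $y$ be an item of type $i\in Z$ from this call.
As $y$ lies in $(a,b)$ and $g$ is waiting,
\[
  \lambda_j(y)<b_j\le\lambda_j(g)\qquad\text{and}\qquad\lambda_i(g)\le a_i<\lambda_i(y).
\]
So neither rejects the other.
Presenter matches the $X$-groups with the $Z$-groups and completes $M'$ disjoint $Y$-groups.

Finally, he replaces $a$ by the coordinatewise maximum of the level vectors of all items from the recursive call.
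These finitely many items lie in the open box $(a,b)$, so $a$ increases and the current box stays nonempty.
It is also safe again.
The selected closers stop waiting, and the step ends.

\medskip
\noindent\textbf{Counting.}
Every step completes at least one and at most $G(L)$ groups.
So the strategy stops with at least $M$ and fewer than $M+G(L)$ completed groups, which are disjoint.
Charge to a step of the first kind its $|Y|$ openers.
Charge to a step of the second kind its discarded closers, its selected closers, and the items of its recursive call.
Their number is at most
\[
  \tfrac\eps3M'+|X|M'+\left(|Z|+\tfrac\eps3\right)M'=\left(|Y|+\tfrac{2\eps}3\right)M'.
\]
The only uncharged items are the at most $dL$ closers that wait at the end.
Hence the number of items is at most
\[
  \left(|Y|+\tfrac{2\eps}3\right)\bigl(M+G(L)\bigr)+dL.
\]
Neither $L$ nor $G$ depends on $M$ or $W$, so this is at most $(|Y|+\eps)M$ for all large $M$.
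This proves (ii).
Property (i) holds by construction, and (iii) holds once all free choices are made by a fixed rule.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Consider $Fill([d],\eps,M,(0,1)^d)$; the box is safe at the start of the game.
By (ii) and (iii), only finitely many sequences of items can arise from this strategy.
So all levels that it can ever use lie in a finite set $\Lambda$ that is known in advance.
Presenter follows the strategy in the packing game, giving each item its weight from Lemma~\ref{lem:encode}.
Algorithm then has to respect every rejection.

Let $n$ be the number of items, so that $dM\le n\le(d+\eps)M$.
One color for each of the $M$ groups and one for each remaining item give a valid coloring with at most $(1+\eps)M$ colors.

By Lemma~\ref{lem:block}(a), a block has at most one item of type $1$, so there are at least $M$ blocks.
By the same statement, a block with $n'$ items has at least $\frac12(n'+1)$ openers.
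Thus Algorithm uses at least $\frac12(n+M)\ge\frac12(d+1)M$ colors.
\end{proof}

We can now put the two strategies together.

\begin{theorem}\label{thm:packing}
For every $d\in\mathbb{N}_+$ and $k\in\mathbb{N}_+\cup\set\infty$,
\[
  \frac{\min\set{k,d}+1}{2}\le P(k,d)\le\frac{\min\set{k,d}+1}{2}+26.
\]
If $k\le d$, then the asymptotic and the absolute ratio of the packing game are both equal to $\frac{k+1}2$.
\end{theorem}

\begin{proof}
The lower bound follows from Theorem~\ref{thm:lower}, and the absolute ratio is at least the asymptotic one.
For finite $k$, an $m$-colorable input has at most $km$ vectors, so $Pair$ uses at most $\frac{k+1}2m$ colors.
This settles the case $k\le d$.
For $k>d$, append to every vector a coordinate equal to $1/k$, where $1/\infty=0$.
This coordinate enforces the cardinality constraint, and we apply Theorem~\ref{thm:upper} in dimension $d+1$.
\end{proof}

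\section{Unit interval coloring}\label{sec:unit}

\begin{theorem}\label{thm:unit}
For every $d\in\mathbb{N}_+$ and $k\in\mathbb{N}_+\cup\set\infty$,
\[
  \frac{\min\set{k,d}+1}{2}\le U(k,d)\le\min\set{k+1,\ d+53}.
\]
If $d\ge2k-1$, then $k\le U(k,d)\le k+1$.
\end{theorem}

\begin{proof}
For the upper bound we use the standard splitting by parity.
Algorithm assigns the interval $[x,x+1]$ to the integer $\ceil{x}$ and runs a separate packing strategy for each integer.
The intervals assigned to $t$ all contain $t$, so on an $m$-colorable input their weights form an $m$-colorable input of the packing game.
These intervals also lie in $(t-1,t+1]$.
Hence all even integers can share one palette, and all odd integers another.
Doubling the two bounds from the proof of Theorem~\ref{thm:packing} gives $k+1$ and $d+53$.
The general lower bound holds because $U(k,d)\ge P(k,d)$.

It remains to show that $U(k,d)\ge k$ for $d\ge2k-1$, and we may assume that $d=2k-1$.
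We use the items of Section~\ref{sec:lower} with the weights of Lemma~\ref{lem:encode}.
By the proof of that lemma, a rejection makes a pair infeasible, and every group with at most $k$ members is feasible.
The strategy below has bounded length and depends only on which items are openers, so the set of levels can again be fixed in advance.

\medskip
\noindent\textbf{The strategy.}
Presenter plays $N$ blocks, with one change: he offers the types $1,2,\ldots$ once each, and ends the block at its $k$-th opener.
The first block is played in $(0,1)^d$, and each of the others in the box $(a',b')$ left by the previous one.

Odd blocks are \emph{left} and even blocks are \emph{right}.
To place the intervals, Presenter keeps a \emph{gap} $(\alpha,\beta)$, which is $(0,1)$ at the start of the game.
In each round he sets $c=\frac12(\alpha+\beta)$, and uses the interval $[c-1,c]$ in a left block and $[c,c+1]$ in a right block.
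After a left opener or a right closer he sets $\beta=c$.
After a left closer or a right opener he sets $\alpha=c$.
This has three consequences.
\begin{enumerate}
\item[(U1)] An opener covers all later gaps, so it meets every later interval.
\item[(U2)] The intervals of one block have a common point, namely $0$ or $1$.
\item[(U3)] A closer is disjoint from every later interval of the opposite side.
\end{enumerate}

The proof of Lemma~\ref{lem:block} needs Algorithm to respect a rejection only between an opener and a later item, or between two items of one block.
By (U1) and (U2), such intervals intersect.
Concerning the order of the offers, that proof uses only that types never decrease, that openers have distinct types, and that the block ends with an opener.
So the lemma still holds.
In particular, at most $k-1$ closers precede the $k$-th opener, and $2k-1$ types suffice.
Algorithm uses $kN$ colors.

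\medskip
\noindent\textbf{An off-line coloring.}
Give color $u$ to the openers of the $u$-th block.
They form a group with $k$ members.

The \emph{pattern} of a block is the set of types of its closers.
Fix a side and a nonempty pattern $\set{j_1<\dots<j_t}$, where $t<k$.
Let $u_1<\dots<u_h$ be the blocks with this side and this pattern.
For each $i$ with $t\le i\le h$, take the closer of type $j_1$ from block $u_i$, the closer of type $j_2$ from block $u_{i-1}$, and so on, up to the closer of type $j_t$ from block $u_{i-t+1}$.
The boxes are nested, so Lemma~\ref{lem:block}(c) gives \eqref{eq:older} for any two closers from different blocks.
Hence these $t$ closers form a group.
Give it color $u_i+1$.

Each color receives at most one such group.
By (U3), the intervals of the group are disjoint from the openers of the same color, so the coloring is valid.
For each side and pattern, at most $t(t-1)\le k^2$ closers remain uncolored, and we give them separate colors.
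There are two sides and at most $2^{2k-1}$ patterns.
So the input is $(N+1+4^kk^2)$-colorable, and letting $N$ grow gives $U(k,d)\ge k$.
\end{proof}

\end{document}
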